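# Subgroup Generalization at Every Scope: A Sharp Depth Law for Graph Neural Networks and Their Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can generalize poorly to nodes whose homophily differs from that of its training set. Deng et al. bounded this gap as a function of depth, treating the aggregated features as Gaussian with a common variance. We determine the gap on a sampled graph from their subgroup model, without that assumption. For $L$-hop mean aggregation at out-degree $d$, the worst-case gap has order $\min\{1,\sqrt d\,\Psi_L|p_S-p_m|\}$, up to a vanishing sampling error. The coefficient $\Psi_L$ is explicit, and the constants do not depend on the depth, the degree or the feature strength. The gap decays geometrically below the Kesten–Stigum threshold, decays as $L^{-1/2}$ at the threshold, and persists above it. In the first two regimes we find the exact leading constant and the sign. We also show that mixing any number of scopes raises the worst-case homophily term by only a constant factor, unless the features are weak and the graph is nearly critical.

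## 1 Introduction

The nodes of one graph can have very different levels of *homophily*, the tendency to connect to their own class. The accuracy of a GNN varies across these nodes, and the pattern changes with the *scope*, the number of hops that are aggregated.

Subgroup generalization bounds aim to explain this effect. Ma et al. [1] introduced them for GNNs, and Mao et al. [2] added a homophily term for one hop. Deng et al. [3, Theorem 3.3] extended the bound to $L$ hops:

$$
\mathcal L_m^0-\widehat{\mathcal L}_S^\gamma\le O\Big(\frac{\rho}{\sigma^2}\big(\epsilon_m+\rho(p_S-p_m)\Gamma_{L-1}\big)\Big)+O\Big(\frac{\|W\|^2\epsilon_m^{2/L'}}{N_S^{\alpha}}\Big)+O\Big(\frac{\ln(1/\delta)}{N_S^{2\alpha}}\Big). \tag{1}
$$

Here $p_S$ and $p_m$ are the training and test homophily, $\rho$ is the distance between the class means, and $\Gamma_{L-1}$ is a multi-hop homophily coefficient. The number $\epsilon_m$ is the largest feature distance from a test node to the training set. The classifier has $L'$ layers with weights $W$, there are $N_S$ training nodes, and $\alpha<1/4$.

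This bound leaves the role of depth open. The assumed variance $\sigma^2$ and the distance $\epsilon_m$ both change with $L$, and there is no lower bound. It also concerns a single scope, although it is used to motivate mixtures of scopes. Later transport bounds [4] apply to general graphs, but they are upper bounds in terms of observed feature distances and do not give the order of the gap in terms of homophily.

We make three contributions.

**A two-sided depth law.** We remove $\epsilon_m$ and the Gaussian assumption on aggregated features. We obtain the optimal homophily term at every depth, with a matching lower bound attained by an affine classifier (Theorem 3.3).

**The exact constant and sign.** When the gap vanishes with depth, we compute its leading term for every classifier (Theorem 3.4).

**Mixtures of scopes.** We extend the law to arbitrary sets of scopes, with a homophily term that does not grow with their number (Theorem 4.1).

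## 2 Preliminaries

The graph has $n$ nodes, adjacency matrix $\mathbf A$, features $\mathbf X\in\mathbb R^{n\times F}$ and labels $y_v\in\{\pm1\}$. Every node has $d\ge2$ out-neighbors, counted with multiplicity. The $L$-hop aggregated feature $g_v^L$ is row $v$ of $(\mathbf A/d)^L\mathbf X$. Related work is discussed in Appendix A.

**Node subgroups.** A node belongs to subgroup $m\in\{1,\dots,M\}$ with probability $\Pr(m)>0$. Subgroup $m$ has homophily $p_m$. Writing $\mathbb E_o$ for the average over a random subgroup $o$, put

$$
\lambda_m=2p_m-1,\qquad \lambda=\mathbb E_o\lambda_o,\qquad \omega=\mathbb E_o\lambda_o^2,\qquad \lambda_*=\max_m|\lambda_m|,\qquad \kappa=d\lambda^2 .
$$

**Training set.** Let $S$ be a nonempty set of subgroups. We draw $N_S$ training nodes independently and uniformly from their union. Thus $S$ may be a single subgroup or the whole graph. Put

$$
p_S=\mathbb E_o[p_o\mid o\in S],\qquad \Delta_m=\mathbb E_o\big[\,|p_o-p_m|\ \big|\ o\in S\big].
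$$

If $S$ is a single subgroup, then $\Delta_m=|p_S-p_m|$.

**Margin loss.** A real score $f$ has a $\gamma$-margin error at $v$ if $y_vf(g_v^L)\le\gamma$. We write $\mathcal L_m^\gamma(f)$ for the fraction of such errors in subgroup $m$, and $\widehat{\mathcal L}_S^\gamma(f)$ for the fraction in the training set. Empty averages are zero.

## 3 Understanding How Depth Controls Subgroup Generalization

### 3.1 Why Are the Feature Means Not Enough?

The proof of (1) computes the mean aggregated feature of each subgroup. Within a class, two subgroup means differ by $\rho(p_S-p_m)\lambda^{L-1}$, so that proof yields $\Gamma_{L-1}=\lambda^{L-1}$.

Three obstacles separate this computation from the generalization gap. **(1)** Aggregation also shrinks the fluctuations, and a classifier can rescale its input. **(2)** Neighbor labels are random and dependent, so an aggregated feature is not Gaussian, and a nonlinear classifier could exploit more than its first two moments. **(3)** Different nodes share neighbors, and at large depth a single scope covers much of the graph. Our analysis handles all three.

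### 3.2 A Sharp Subgroup Generalization Bound for GNNs with Varying Scopes

We use the subgroup model of [3] with an explicit rule for drawing edges. The rule makes the subgroup of a neighbor independent of that of the node, as the recursion for the means in [3] requires.

**Assumption 3.1 (CSBM-Subgroup graph).** Each class has $n/2$ nodes. Independently, each node draws a feature from $N(\boldsymbol\mu_1,\mathbf I)$ if its label is $+1$ and from $N(\boldsymbol\mu_2,\mathbf I)$ otherwise. It also draws a subgroup $m$, and then $d$ independent out-neighbors. Each neighbor is uniform in the node's own class with probability $p_m$, and uniform in the other class otherwise. We assume that $\rho=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|>0$ and that, for some $\eta\in(0,1)$,

$$
\lambda_*\le1-\eta,\qquad |\lambda|\ge\eta\lambda_*>0 .
$$

Such an $\eta$ exists whenever all $p_m\in(0,1)$ and $\lambda\neq0$. Homophilous and heterophilous subgroups may occur together. **Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\eta$.**

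**Assumption 3.2 (GNN model).** The score of node $v$ is $f_\theta(g_v^L)$ with $\theta\in\Theta$. The sets $\{(z,y):yf_\theta(z)\le t\}$, for $\theta\in\Theta$ and $t\in\mathbb R$, have VC dimension at most $V$, where $V\ge1$. Each $f_\theta$ is $\Lambda$-Lipschitz, where $\Lambda=\infty$ is allowed.

This covers the ReLU networks of [3]. With $P$ parameters and $L'$ layers they have $V=O(PL'\log P)$ [5], and any bound on $\prod_l\|W^{(l)}\|_2$ gives a bound on $\Lambda$.

Define the depth coefficient

$$
\Psi_L=\left(\frac{\kappa^{L-1}}{1+4/\rho^2+(d-1)\,\omega\sum_{j=0}^{L-2}\kappa^j}\right)^{1/2}. \tag{2}
$$

With $V_\delta=V+\ln(1/\delta)$, define the sampling error

$$
\mathcal E=\sqrt{\frac{V_\delta}{N_S}}+\frac{(V_\delta\,\Xi/n)^{1/3}}{\min\{\Pr(m),\Pr(S)\}},\qquad 
\Xi=\min\Big\{d^{2L},\ \frac1\delta\Big(1+\frac{L^2(\rho^2+F)\Lambda^2}{\gamma^2}\Big)\Big\}. \tag{3}
$$

The second entry of $\Xi$ is infinite when $\gamma=0$. Let $\mathcal E_0$ be the value of $\mathcal E$ for $V=1$ and $\Xi=d^{2L}$.

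**Theorem 3.3 (Sharp subgroup generalization bound).** *Under Assumptions 3.1 and 3.2, fix $L\ge1$, $\gamma\ge0$, $\delta\in(0,1)$ and a test subgroup $m$.*

*(a) With probability at least $1-\delta$ over the graph, the features and the training set, every $\theta\in\Theta$ satisfies*

$$
\mathcal L_m^0(f_\theta)-\widehat{\mathcal L}_S^\gamma(f_\theta)\le C\min\{1,\sqrt d\,\Psi_L\Delta_m\}+C\mathcal E .
$$

*(b) If $S$ is a single subgroup, then with probability at least $1-\delta$ some affine score $f$, whose decision boundary does not depend on the data, satisfies*

$$
\mathcal L_m^0(f)-\widehat{\mathcal L}_S^\gamma(f)\ge c\min\{1,\sqrt d\,\Psi_L|p_S-p_m|\}-C\mathcal E_0 .
$$

The proofs are in Appendix B. The theorem has the following consequences.

**Property 1: three depth regimes.** For a fixed model, as $L\to\infty$,

$$
\Psi_L\asymp\kappa^{L/2}\quad(\kappa<1),\qquad \Psi_L\asymp L^{-1/2}\quad(\kappa=1),\qquad \Psi_L\to\sqrt{\frac{\kappa-1}{(d-1)\omega}}\quad(\kappa>1).
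$$

Hence, on large graphs, depth removes the gap between two subgroups of different homophily exactly when $d\lambda^2\le1$. The coefficient $\Gamma_{L-1}$ tends to zero in all three regimes.

**Property 2: an exponential gain over (1).** We always have $\sqrt d\,\Psi_L\le\frac12\rho\,d^{L/2}|\lambda|^{L-1}$. For a fixed model with $\kappa<1$, the variance of an aggregated feature on a large graph has order $d^{-L}$. The coefficient of $p_S-p_m$ in (1) then has order $\rho^2d^L|\lambda|^{L-1}$. For $1/d<|\lambda|<1/\sqrt d$ that coefficient diverges exponentially, while the true one decays exponentially.

**Property 3: a faster remainder that covers deep scopes.** For a fixed model and depth, and $N_S\le n$, we have $\mathcal E=O(N_S^{-1/3})$. For bounded $\Lambda/\gamma$, the remainder can be bounded independently of $d$, and it vanishes whenever $N_S\to\infty$ and $L=o(\sqrt n)$. This includes depths at which neighborhoods are far from trees.

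### 3.3 The Exact Constant and the Sign of the Gap

For a classifier $f:\mathbb R^F\to\{\pm1\}$, let $R_m(f)$ and $R_S(f)$ be the limits in probability of $\mathcal L_m^0(f)$ and $\widehat{\mathcal L}_S^0(f)$ as $n,N_S\to\infty$ at depth $L$. They exist by Lemma B.6.

Replacing $f$ by $-f$ reverses the sign of $R_m-R_S$. A signed statement must therefore involve the classifier. It turns out that its training accuracy suffices.

**Theorem 3.4 (Signed gap).** *Fix a model with $\kappa\le1$ and let $L\to\infty$. Then*

$$
\sup_f\big(R_m(f)-R_S(f)\big)=\Big(\sqrt{2d/\pi}\;|p_S-p_m|+o(1)\Big)\Psi_L .
$$

*If $p_S\ne1/2$, then uniformly over all measurable classifiers,*

$$
R_m(f)-R_S(f)=\frac{p_S-p_m}{p_S-1/2}\Big(\frac12-R_S(f)\Big)+o(\Psi_L),
$$

*and every minimizer $f^*$ of $R_S$ satisfies*

$$
R_m(f^*)-R_S(f^*)=\Big(\sqrt{2d/\pi}\;\operatorname{sgn}(2p_S-1)\,(p_S-p_m)+o(1)\Big)\Psi_L .
$$

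To leading order, the best classifier for the training distribution thus has the largest possible gap in absolute value. Its gap changes sign at the *average* training homophily, even when $S$ contains several subgroups. This is the dividing point reported experimentally in [3]. The sign does not alternate with depth, even when $\lambda<0$.

## 4 Mixtures of Scope Experts

### 4.1 The Bound for a Set of Scopes

Let $\mathcal I$ be a set of positive scopes with maximum $L$. A *scope mixture* is a score of the form $f_\theta\big(g_v^0,(g_v^j)_{j\in\mathcal I}\big)$. An example is a node-wise gate applied to the logits of an MLP expert and of experts with scopes in $\mathcal I$.

**Theorem 4.1 (Scope mixtures).** *Suppose that $\rho\ge\eta$ or $|\kappa-1|\ge\eta$. Then both parts of Theorem 3.3 hold for scope mixtures, with $\Psi_L$ replaced by $\max_{j\in\mathcal I}\Psi_j$ and with $L^2$ replaced by $L^3$ in (3). Here $V$ and $\Lambda$ refer to the whole mixture.*

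### 4.2 Discussion and Analysis

**Linear aggregation is essential.** The decay for $\kappa<1$ does not hold for arbitrary functions of the neighborhood.

**Proposition 4.2.** *There is a model with $\kappa=1/600$ and a nonlinear message-passing rule whose large-graph gap between two subgroups is at least $0.98$ at every depth $L\ge1$.*

**Limitations.** We treat two classes on directed graphs of fixed out-degree, and we exclude $\lambda=0$. We do not claim that the remainder $\mathcal E$ is optimal. The lower bound is informative only when $n$ is large compared with $d^{2L}$. Theorem 4.1 does not cover the additional gate inputs used in [3], such as propagated logits and PageRank.

## 5 Conclusion

In the subgroup block model, the worst-case generalization gap between two subgroups has order $\min\{1,\sqrt d\,\Psi_L|p_S-p_m|\}$ at every depth. Whether depth removes this gap is decided by $d\lambda^2$. Outside the nearly critical regime with weak features, a mixture of scopes has a gap of the same order as its most sensitive scope.

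## Appendix A. Related Work

### A.1 Generalization bounds for GNNs

The closest results are [1–3], and we take the model and the question from [3]. Those papers condition on the features and treat the labels as independent. We bound the errors on the sampled graph itself. Park et al. [4] bound the transductive gap by Wasserstein distances and control their depth dependence spectrally. Yi [6] gives PAC-Bayes bounds that involve the propagation matrix.

### A.2 Depth in block models

Wu et al. [7] analyze the competition between mixing and denoising. Choi et al. [8] give a signal-to-noise formula for a single homophily level that has the same form as (2). A signal-to-noise ratio alone does not limit what a nonlinear classifier can do, and our upper bound supplies that limit. Baranwal [9] proves a Kesten–Stigum dichotomy for the overall error of a particular message-passing rule.

### A.3 Broadcasting on trees

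The threshold $d\lambda^2=1$ and the second-moment method are classical [10, 11]. Mossel and Peres [12] show that the counts of types at a deep level retain information about the root above the threshold and lose it below. They also show that other statistics can succeed below it, which is the idea behind Proposition 4.2. Our argument needs a two-sided estimate at finite depth that is linear in the homophily difference and uniform in the degree. We derive it from a product formula (Lemma B.2) in the spirit of Russo's formula and of spine decompositions. Its factors are transforms of signed measures, because the $\lambda_m$ may have both signs.

## Appendix B. Proof

We use three standard facts.

- **Burkholder's inequality** [13]. Martingale differences satisfy $\|\sum_i\zeta_i\|_4^2\le C\sum_i\|\zeta_i\|_4^2$.
- **Martingale central limit theorem** [13]. Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the row sums of the conditional variances tend to one. Then the row sums converge in law to $N(0,1)$.
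- **VC inequality** [14]. For $r$ independent identically distributed samples and a family of events of VC dimension at most $V$, with probability at least $1-\delta$ all frequencies are within $C\sqrt{V_\delta/r}$ of their probabilities.

### B.1 The gap on a tree

Consider the $d$-ary tree in which each vertex draws a feature, a subgroup and the labels of its children as in Assumption 3.1. Let $\bar g^L$ be the mean feature at level $L$. For a uniform root label $y$, define

$$
R_o^t(f)=\Pr\big(yf(\bar g^L)\le t\mid\text{the root is in subgroup }o\big),
$$

and define $R_S^t$ in the same way.

Given root label $+1$, let $T_j$ be the sum of the labels at level $j$ when the root has a random subgroup. Let $T_j^u$ be this sum when the root has homophily $(1+u)/2$. Then $T_0=1$, and $T_{j+1}^u$ is a sum of $d$ independent copies of $\xi T_j$, where $\xi$ is an independent sign with mean $u$. Put

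$$
\varsigma_j^2=4d^j/\rho^2,\qquad U_j^u=T_j^u+\varsigma_jZ_j,
$$

where the $Z_j$ are independent standard normal variables. We also allow $\rho=\infty$, which means $\varsigma_j=0$.

Let $\mathbf e=(\boldsymbol\mu_1-\boldsymbol\mu_2)/\rho$ and $\bar{\boldsymbol\mu}=(\boldsymbol\mu_1+\boldsymbol\mu_2)/2$. For a root with label $y$ in subgroup $o$,

$$
\frac{2d^L}{\rho}\langle\bar g^L-\bar{\boldsymbol\mu},\mathbf e\rangle\ \text{ has the law of }\ yU_L^{\lambda_o}. \tag{4}
$$

The coordinates orthogonal to $\mathbf e$ are independent of this projection, of the labels and of the subgroups. Finally, put

$$
k=L-1,\qquad \tau_j^2=\mathbb ET_j^2,\qquad B=d(d\lambda)^k,\qquad s^2=d\tau_k^2+\varsigma_L^2\ge1 .
$$

**Lemma B.1 (Moments).** *We have $\mathbb ET_j=(d\lambda)^j$ and*

$$
\tau_j^2=d^j\Big(1+(d-1)\omega\sum_{i<j}\kappa^i\Big),\qquad c\,d^j\sum_{i\le j}\kappa^i\le\tau_j^2\le Cd^j\sum_{i\le j}\kappa^i,\qquad \|T_j\|_4\le C\tau_j . \tag{5}
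$$

*Moreover, $\mathbb EU_L^u=uB$, $\operatorname{Var}U_L^u\le s^2$, $\|U_L^u-uB\|_4\le Cs$ and $|B|/s=\sqrt d\,\Psi_L$.*

*Proof.* Conditioning on the subgroup of the root gives $\mathbb ET_{j+1}=d\lambda\,\mathbb ET_j$ and

$$
\tau_{j+1}^2=d\tau_j^2+d(d-1)\omega(d\lambda)^{2j}.
$$

This proves the formula for $\tau_j^2$. The comparison follows from $\kappa/2\le(d-1)\omega\le\kappa/\eta^2$.

For a vertex $w$, let $\zeta_w$ be the sum of its children's labels minus $d\lambda y_w$. In breadth-first order these are martingale differences, and

$$
T_j=(d\lambda)^j+\sum_{i<j}\ \sum_{w\text{ at level }i}(d\lambda)^{j-i-1}\zeta_w . \tag{6}
$$

Conditioning on the subgroup of $w$ gives $\|\zeta_w\|_4^2\le C(d+d^2\lambda_*^2)\le Cd(1+\kappa)$. Burkholder's inequality then yields

$$
\|T_j\|_4^2\le Cd^j\Big(\kappa^j+(1+\kappa)\sum_{i<j}\kappa^i\Big)\le C\tau_j^2 .
$$

The claims about $U_L^u$ follow from its representation as an independent sum. The last identity follows from (2) and (5). ∎

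In particular, $|d\lambda|^j\le\tau_j$, $\tau_{j+1}\ge\sqrt d\,\tau_j$ and $\Psi_L\le1$.

Write $\mathbb Ee^{itT_j}=a_j(t)+ib_j(t)$ with $a_j$ and $b_j$ real. Then $\xi T_j$ has characteristic function $\varphi_{j,u}=a_j+iub_j$. Using oriented integrals, define

$$
Q_j=\frac1{2\lambda}\,\mathbb E_o\int_{-\lambda_o}^{\lambda_o}\varphi_{j,u}^{\,d-1}\,du,\qquad 
K_u(t)=e^{-\varsigma_L^2t^2/2}\,\varphi_{k,u}(t)^{d-1}\prod_{j<k}Q_j(t).
$$

**Lemma B.2 (Product formula).** *We have*

$$
b_j(t)=(d\lambda)^j\sin t\,\prod_{i<j}Q_i(t),\qquad \partial_u\,\mathbb Ee^{itU_L^u}=iB\sin t\;K_u(t). \tag{7}
$$

*Also $Q_j(0)=1$ and $|Q_j|\le1/\eta$. For $1\le\nu\le3$ and $|u|\le\lambda_*$, the $\nu$-th derivatives in $t$ of $Q_j$ and of $\varphi_{j,u}^{d-1}$ are bounded by $C\tau_{j+1}^\nu$.*

*Proof.* We have $\partial_u\varphi_{j,u}^d=i\,d\,b_j\varphi_{j,u}^{d-1}$ and $\overline{\varphi_{j,u}}=\varphi_{j,-u}$. Hence

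$$
b_{j+1}=\frac1{2i}\,\mathbb E_o\big(\varphi_{j,\lambda_o}^d-\varphi_{j,-\lambda_o}^d\big)=d\lambda\,b_jQ_j .
$$

Since $b_0=\sin t$ and $\mathbb Ee^{itU_L^u}=e^{-\varsigma_L^2t^2/2}\varphi_{k,u}^d$, this gives (7).

The function $\varphi_{j,u}^{d-1}$ is the characteristic function of a sum of $d-1$ independent copies of $\xi T_j$. The $L^4$ norm of this sum is at most $d\lambda_*|d\lambda|^j+C\sqrt d\,\tau_j\le C\tau_{j+1}$, which bounds the derivatives. Finally, $Q_j$ integrates these functions against a signed measure on $[-\lambda_*,\lambda_*]$ of mass one and total variation at most $\lambda_*/|\lambda|\le1/\eta$. ∎

The factors $Q_j$ can exceed one in modulus, and their number grows with $L$. The next lemma shows that $K_u$ nevertheless decays on the scale $1/s$, uniformly in $d$ and $L$.

**Lemma B.3 (Uniform decay).** *Let $\kappa\le2$ and $|u|\le\lambda_*$. Let $I=\mathbb R$ if $\rho\le2$, and $I=[-\pi/2,\pi/2]$ if $\rho=\infty$. Then*

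$$
|K_u^{(\nu)}(t)|\le Cs^\nu e^{-c|st|^{2/3}}\qquad(t\in I,\ \nu=0,1,2).
$$

*For $2<\rho<\infty$ the same holds on $\mathbb R$, with constants that also depend on $\rho$.*

*Proof.* **Step 1: polynomial bounds.** Since $\kappa\le2$, (5) gives $\tau_L\le Cs$. By Lemma B.2,

$$
\max\{1,|Q_j(t)|\}\le\min\{1/\eta,\ 1+C|t|\tau_{j+1}\}.
$$

Consecutive $\tau_j$ grow by a factor of at least $\sqrt2$. So at most $C\log(2+|st|)$ indices $j<k$ have $|t|\tau_{j+1}>1$, and the sum of $|t|\tau_{j+1}$ over the other indices is at most $C$. Therefore

$$
\prod_{j<k}\max\{1,|Q_j(t)|\}\le C(2+|st|)^C. \tag{8}
$$

Leibniz's rule, Lemma B.2 and $\varsigma_L+\sum_{j\le L}\tau_j\le Cs$ now give

$$
|K_u^{(\nu)}(t)|\le Cs^\nu(2+|st|)^C\qquad(0\le\nu\le3). \tag{9}
$$

**Step 2: decay of $K_u$.** Since $1-u^2\ge\eta$ and $|\varphi_{j,1}|\le1$,

$$
|\varphi_{j,u}|^2=|\varphi_{j,1}|^2-(1-u^2)b_j^2\le|\varphi_{j,1}|^2e^{-\eta b_j^2}.
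$$

Also $\varphi_{j+1,1}=\mathbb E_o\varphi_{j,\lambda_o}^d$. By induction,

$$
|\varphi_{k,u}(t)|^d\le e^{-\eta Y/2},\qquad Y=\sum_{j=0}^kd^{L-j}b_j(t)^2 .
$$

Let $|t|\le\pi/2$. Choose $c_0>0$ so small that $|t|\tau_j\le c_0$ implies $\sum_{i<j}|Q_i(t)-1|\le1/2$. For every such $j$, and always for $j=0$, (7) gives $|b_j(t)|\ge|d\lambda|^j|t|/\pi$. Let $J$ be the largest $j\le k$ with $|t|\tau_j\le c_0$, and let $J=0$ if there is none. By (5) and $\kappa\le2$,

$$
Y\ge c\,t^2d^L\sum_{j\le J}\kappa^j\ge c\,t^2\tau_{J+1}^2\,d^{k-J}.
$$

If $J=k$, this says $Y\ge c\,t^2\tau_L^2$. If $J<k$, then $|t|\tau_{J+1}>c_0$, and (5) gives

$$
\tau_L^2\le C(3d)^{k-J}\tau_{J+1}^2\le Cd^{3(k-J)}\tau_{J+1}^2 ,
$$

so that $Y^3\ge c\,t^2\tau_L^2$. In both cases $Y\ge c|t\tau_L|^{2/3}-C$. Since $d-1\ge d/2$ and $s\le\tau_L+\varsigma_L$, we obtain

$$
e^{-\varsigma_L^2t^2/2}\,|\varphi_{k,u}(t)|^{d-1}\le Ce^{-c|st|^{2/3}}. \tag{10}
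$$

Now let $|t|>\pi/2$ and $\rho\le2$. Then $\varsigma_L^2\ge d^L$ and $\tau_L\le Cd^L$, so $s\le C\varsigma_L^2$. The Gaussian factor alone gives (10). For any other finite $\rho$, this argument works with constants depending on $\rho$. Combining (8) and (10) proves the case $\nu=0$.

**Step 3: derivatives.** Let $\chi(x)=K_u(x/s)$. For $0<h\le1$, Taylor's formula gives

$$
|\chi'(x)|\le\frac{|\chi(x)|+|\chi(x\pm h)|}{h}+h\sup_{|x'-x|\le1}|\chi''(x')|.
$$

We step toward the origin, so that $x\pm h\in sI$. Take $h=e^{-c'|x|^{2/3}}$ with $c'$ small. Step 2 and (9) then give the case $\nu=1$. The same argument applied to $\chi'$ gives the case $\nu=2$. ∎

**Lemma B.4 (Two-sided estimate).** *Let $|u|,|u'|\le\lambda_*$, and let $P_u$ be the law of $U_L^u$. Put*

$$
\beta=\sqrt d\,\Psi_L|u-u'|,\qquad D(z)=P_{u'}(-\infty,z]-P_u(-\infty,z],\qquad \bar D(z)=\frac{D(z)+D(-z)}2 .
$$

*(a) For $0<\rho\le\infty$, we have $\|P_u-P_{u'}\|_1\le C\beta$.*

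*(b) For $\rho=\infty$ and $\beta\le1$, we have $\int|z-uB|\,d|P_u-P_{u'}|\le C|B||u-u'|$.*

*(c) For $\rho<\infty$, we have $\|\bar D\|_\infty\ge c\min\{1,\beta\}$.*

*Proof.* Note that $\beta s=|B||u-u'|$.

**Case $\kappa\le2$.** Decreasing $\rho$ convolves $P_u-P_{u'}$ and $\bar D$ with a centered Gaussian. Also, $\Psi_L$ varies by a factor of at most $\sqrt2$ over $\rho\in[2,\infty]$. So for $2<\rho<\infty$, part (a) follows from the case $\rho=\infty$, and part (c) from the case $\rho=2$. We may therefore assume that $\rho\le2$ or $\rho=\infty$.

If $\rho\le2$, we work on $\mathbb R$ with Lebesgue measure. If $\rho=\infty$, we work on $d^L+2\mathbb Z$ with counting measure. In both settings, Cauchy–Schwarz with weight $1+z^4/s^4$ and Parseval's identity give the Carlson–Beurling type inequality

$$
\int\Big(1+\frac{|z|}s\Big)|\chi(z)|\le C\Big(s\int_I\big(|\hat\chi|^2+s^{-4}|\hat\chi''|^2\big)\,dt\Big)^{1/2}. \tag{11}
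$$

Let $\bar K$ be the average of the functions $K_{\tilde u}$ over $\tilde u$ between $u'$ and $u$. By (7), the transform of $P_u-P_{u'}$ is $iB(u-u')\sin t\,\bar K(t)$. By Lemma B.3, this transform and $s^{-2}$ times its second derivative are bounded on $I$ by $C\beta(1+|st|)e^{-c|st|^{2/3}}$. So (11) gives

$$
\int(1+|z|/s)\,d|P_u-P_{u'}|\le C\beta . \tag{12}
$$

Since $|uB|\le|d\lambda|^L/\eta\le Cs$, this proves (a) and (b).

For (c), we have $\hat D(t)=B(u-u')\frac{\sin t}{t}\bar K(t)$. By (11) and Lemma B.3, $\|\bar D\|_1\le\|D\|_1\le C\beta s$. The transform of $\bar D$ is $\operatorname{Re}\hat D$. Since $\bar K(0)=1$ and $|\bar K'|\le Cs$, its modulus is at least $\beta s/4$ for $|t|\le c/s$. Hence $\|\bar D\|_2^2\ge c\beta^2s$. The inequality $\|\bar D\|_2^2\le\|\bar D\|_\infty\|\bar D\|_1$ proves (c).

**Case $\kappa>2$.** Write $\mathsf H^2(h,h')=\int(\sqrt h-\sqrt{h'})^2$ for the squared Hellinger distance. Let $h_\pm$ be the densities of $\pm(T_k+\varsigma_kZ_k)$, with respect to counting measure if $\rho=\infty$. Then $U_L^u$ has the law of a sum of $d$ independent variables with density

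$$
h_u=\tfrac{1+u}2h_++\tfrac{1-u}2h_-\ge\tfrac\eta2(h_++h_-).
$$

Consequently,

$$
\mathsf H^2(h_u,h_{u'})\le\int\frac{(h_u-h_{u'})^2}{h_u+h_{u'}}\le\frac{(u-u')^2}{2\eta}\,\mathsf H^2(h_+,h_-).
$$

The laws $N(\pm t,\varsigma^2)$ have squared Hellinger distance $2(1-e^{-t^2/(2\varsigma^2)})\le t^2/\varsigma^2$. By joint convexity,

$$
\mathsf H^2(h_+,h_-)\le\min\Big\{2,\frac{\tau_k^2}{\varsigma_k^2}\Big\}\le\frac{3\tau_k^2}{\tau_k^2+\varsigma_k^2}\le C\Psi_L^2 .
$$

The last step uses $\tau_k^2\le C(d\lambda)^{2k}$, which follows from (5) and $\kappa>2$. Subadditivity over products and data processing give $\mathsf H(P_u,P_{u'})\le C\beta$. By Cauchy–Schwarz, every $\chi\ge0$ satisfies

$$
\int\chi\,d|P_u-P_{u'}|\le C\beta\Big(\int\chi^2\,d(P_u+P_{u'})\Big)^{1/2}. \tag{13}
$$

Taking $\chi=1$ proves (a). Taking $\chi=|z-uB|$ and using Lemma B.1 proves (b).

For (c), suppose first that $\beta\le4$. Apply (13) to the half-line with endpoint $z$ that does not contain $uB$. The fourth-moment bound gives $|D(z)|\le C\beta s^2/|z-uB|^2$. Now $|\int\bar D|=|\int D|=\beta s$. Separating the points within distance $Rs$ of $\pm uB$, we get

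$$
\beta s\le4Rs\|\bar D\|_\infty+C\beta s/R .
$$

Taking $R=2C$ proves (c).

Suppose next that $\beta>4$. By symmetry assume $uB>u'B$, and let $z_0$ be their midpoint. Chebyshev's inequality gives $P_u(-\infty,z_0]\le1/4$ and $P_{u'}(z_0,\infty)\le1/4$. So $D(z_0)\ge1/2$, and $D\ge-1/4$ everywhere. Hence $\bar D(z_0)\ge1/8$. ∎

### B.2 From the tree to the graph

**Lemma B.5 (Coupling).** *Let $v_1,\dots,v_r$ be independent uniform nodes, independent of the graph. For each of the following properties, there is a coupling with $r$ independent trees, with root labels $y_{v_i}$, that has the property.*

*(a) The number of $i$ for which $v_i$ and root $i$ differ in subgroup, or $g^j_{v_i}\neq\bar g_i^j$ for some $j\le L$, is stochastically dominated by $\operatorname{Bin}(r,\min\{1,8rd^{2L}/n\})$.*

*(b) For each $i$, the subgroups differ with probability at most $r/n$, and*

$$
\mathbb E\|g^j_{v_i}-\bar g_i^j\|^2\le C(\rho^2+F)\,rL^2/n\qquad(0\le j\le L).
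$$

*Proof.* The *record* of a node consists of its feature, its subgroup and its ordered list of neighbors. We grow $r$ trees to depth $L$ and give each vertex a node as its *name*. The roots are named $v_1,\dots,v_r$. A vertex named $v$ has label $y_v$ and draws a fresh record with the law of the record of $v$. The list in this record names its children. The trees are independent and have the required law. Given their labels, the names are independent and uniform within classes.

Fix an order of the vertices in which parents precede children. Call a vertex *repeated* if an earlier vertex has the same name. Give each graph node the record of the first vertex that bears its name, or a fresh record if there is none. A name is always determined before the corresponding record is drawn. So the node records are independent, have the correct laws, and are independent of $v_1,\dots,v_r$.

**(a)** Order the vertices tree by tree. A tree with no repeated vertex matches the graph exactly. Each tree has at most $2d^L$ vertices. Given the earlier trees, it therefore contains a repeated vertex with probability at most $2d^L\cdot2rd^L\cdot2/n$.

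**(b)** Order the vertices by depth. A root is repeated with probability at most $r/n$. We prove the moment bound for $j=L$; the proof for smaller $j$ is the same with shorter paths. Center the features at $\bar{\boldsymbol\mu}$ and fix $i$.

For a sequence $\mathbf a\in\{1,\dots,d\}^L$ of list positions, let $\bar x_{\mathbf a}$ be the feature at the end of the corresponding path in tree $i$. Let $x_{\mathbf a}$ be the feature at the end of the corresponding graph walk from $v_i$. Then $\mathbb E\|g^L_{v_i}-\bar g_i^L\|^2$ is the average, over independent uniform $\mathbf a$ and $\mathbf a'$, of

$$
\big(\mathbb E\langle x_{\mathbf a},x_{\mathbf a'}\rangle-\mathbb E\langle\bar x_{\mathbf a},\bar x_{\mathbf a'}\rangle\big)-2\big(\mathbb E\langle x_{\mathbf a},\bar x_{\mathbf a'}\rangle-\mathbb E\langle\bar x_{\mathbf a},\bar x_{\mathbf a'}\rangle\big). \tag{14}
$$

Given all names and lists, each inner product has expected absolute value at most $\rho^2+F$. An exceptional event that is determined by names and lists thus contributes at most $C(\rho^2+F)$ times its probability.

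For the first difference, reveal the two graph walks one step at a time. Until some node is drawn twice, they have the law of two tree paths. The exceptional event has probability at most $CL^2/n$.

For the second difference, let $\ell$ be the length of the common prefix of $\mathbf a$ and $\mathbf a'$. At most $2rd^l$ vertices precede a vertex of depth $l$. So the probability that one of the $\ell+1$ common vertices is repeated is at most $8rd^\ell/n$. Outside this event, $x_{\mathbf a}=\bar x_{\mathbf a}$ if $\ell=L$, and $x_{\mathbf a}=x'$ if $\ell<L$. Here $x'$ is the final feature of the graph walk that starts at the name of the tree vertex $(a_1,\dots,a_{\ell+1})$ and follows the rest of $\mathbf a$.

It remains to compare $(x',\bar x_{\mathbf a'})$ with $(\bar x_{\mathbf a},\bar x_{\mathbf a'})$. Condition only on $v_i$ and on the records along the tree path $\mathbf a'$. Nodes that are not the name of a vertex on this path receive their records from other vertices or from fresh draws. Their records are therefore still independent with the original laws. So the walk defining $x'$ has the law of the tree path below $(a_1,\dots,a_{\ell+1})$, until it meets the name of a vertex on $\mathbf a'$ or revisits a node. The unconditional probability that this happens is at most $CL^2/n$.

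Hence (14) is at most $C(\rho^2+F)(rd^\ell+L^2)/n$. The prefix has length $\ell$ with probability at most $d^{-\ell}$. Averaging gives the bound $C(\rho^2+F)\big((L+1)r+L^2\big)/n$. ∎

**Lemma B.6 (Uniform comparison).** *With probability at least $1-\delta$, all $\theta$ and $t$ satisfy*

$$
R_m^{t-\gamma/2}(f_\theta)-C\mathcal E\le\mathcal L_m^t(f_\theta)\le R_m^{t+\gamma/2}(f_\theta)+C\mathcal E,
$$

*and the same inequalities hold with $R_S$ and $\widehat{\mathcal L}_S$ in place of $R_m$ and $\mathcal L_m$.*

*Proof.* Put $\varepsilon=(V_\delta\Xi/n)^{1/3}$. We may assume that $\varepsilon\le c\min\{\Pr(m),\Pr(S)\}$, since the claim is trivial otherwise. Take $r=\lceil V_\delta^{1/3}(n/\Xi)^{2/3}\rceil$. Then $\sqrt{V_\delta/r}\le\varepsilon$ and $r\Xi/n\le2\varepsilon$.

Call $i$ *bad* if $v_i$ and root $i$ differ in subgroup, or if their scores differ by more than $\gamma/2$ for some $\theta$. With probability at least $1-\delta/4$, the fraction of bad indices is at most $C\varepsilon$. If $\Xi=d^{2L}$, this follows from Lemma B.5(a) and Hoeffding's inequality. Otherwise, Lemma B.5(b) and the Lipschitz bound give $\Pr(i\text{ is bad})\le C\delta r\Xi/n$, and Markov's inequality applies.

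For $O=\{m\}$ and $O=S$, consider the events "the subgroup is in $O$" and "the subgroup is in $O$ and $yf_\theta\le t$". Apply the VC inequality to these events for the nodes $v_i$, conditionally on the graph. Apply it again for the independent trees. Each application has error at most $C\varepsilon$, with probability at least $1-\delta/4$.

For an index that is not bad, the two margins differ by at most $\gamma/2$. This compares the frequencies over all graph nodes with the tree probabilities, with error $C\varepsilon$ and with $t$ shifted by $\pm\gamma/2$. We then divide by the fraction of nodes in $O$, which is within $C\varepsilon$ of $\Pr(O)$. A last application of the VC inequality, conditionally on the graph, passes from all nodes of $S$ to the training set. ∎

### B.3 Proofs of the main results

**Proof for Theorem 3.3.** (a) By Lemma B.6, the gap is at most $R_m^{\gamma/2}(f_\theta)-R_S^{\gamma/2}(f_\theta)+C\mathcal E$. By (4) and Lemma B.4(a), every subgroup $o$ satisfies

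$$
R_m^{\gamma/2}(f_\theta)-R_o^{\gamma/2}(f_\theta)\le\tfrac12\|P_{\lambda_m}-P_{\lambda_o}\|_1\le C\sqrt d\,\Psi_L|p_m-p_o| .
$$

Average over $o\in S$, and note that the gap is at most one.

(b) Let $f$ be the projection in (4) minus a constant $z$. Then

$$
R_o^0(f)=\tfrac12P_{\lambda_o}(-\infty,z]+\tfrac12P_{\lambda_o}(-\infty,-z],\qquad R_o^0(-f)=1-R_o^0(f).
$$

By Lemma B.4(c), some choice of $z$ and of the sign of $f$ gives

$$
R_m^0(f)-R_S^0(f)\ge c\min\{1,\sqrt d\,\Psi_L|p_S-p_m|\}.
$$

Apply Lemma B.6 to this single score with margin zero. Almost surely no training node has score zero. Multiplying $f$ by a large positive number therefore makes $\widehat{\mathcal L}_S^\gamma(f)=\widehat{\mathcal L}_S^0(f)$, without moving the decision boundary. ∎

**Proof for Theorem 3.4.** In this proof, constants may depend on the fixed model. Since $\kappa\le1$, (5) gives $(d\lambda)^{2j}/\tau_j^2\le C/(j+1)$. Hence

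$$
\max_{i\le j}|d\lambda|^i/\tau_j\to0,\qquad \tau_{j+1}^2/\tau_j^2\to d .
$$

The differences $\zeta_w$ in (6) are bounded by $2d$ and have constant conditional variance. By the martingale central limit theorem, $T_j/\tau_j$ converges in law to $N(0,1)$, as in [10].

The limit $\vartheta=\lim d\tau_k^2/s^2$ exists because $\tau_k^2/d^k$ is monotone. For fixed $t$ and $l\ge0$, we obtain

$$
\varphi_{k-l,u}(t/s)^{d-1}\to\exp\big(-\vartheta(d-1)d^{-l-1}t^2/2\big)
$$

uniformly in $u$. For $l\ge1$, the factor $Q_{k-l}(t/s)$ has the same limit. Lemma B.2 gives $|Q_{k-l}(t/s)-1|\le C|t|2^{-l/2}$, so we may pass to the limit in the product. We have $\sum_{l\ge0}(d-1)d^{-l-1}=1$, and the Gaussian factor tends to $e^{-(1-\vartheta)t^2/2}$. Therefore $K_u(t/s)\to e^{-t^2/2}$.

Let $\tilde h_u$ be the density of $U_L^u/s$, and let $\mathfrak n$ be the standard normal density. By (7), Lemma B.3 and dominated convergence, the transform of $(s/B)(\tilde h_u-\tilde h_0)$ converges in $L^2$ to $iute^{-t^2/2}$. Thus

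$$
(s/B)(\tilde h_u-\tilde h_0)\to uz\,\mathfrak n(z)\quad\text{in }L^2 .
$$

Estimate (12) holds for the fixed $\rho$ by the last assertion of Lemma B.3. It controls the tails uniformly in $L$, so the convergence also holds in $L^1$.

For a classifier $f$, let $\bar f(z)\in[-1,1]$ be its mean over the orthogonal coordinates when the projection (4) equals $sz$. Then

$$
R_o(f)=\frac12-\frac14\int\big(\bar f(z)-\bar f(-z)\big)\tilde h_{\lambda_o}(z)\,dz .
$$

Since $\tilde h_0$ is even, uniformly in $f$ we have

$$
R_o(f)=\frac12-\Big(p_o-\frac12\Big)\frac Bs\int\bar f(z)\,z\,\mathfrak n(z)\,dz+o(\Psi_L).
$$

Averaging over the subgroups in $S$ gives the same formula for $R_S$ with $p_S$. The integral lies in $[-\sqrt{2/\pi},\sqrt{2/\pi}]$, and $\bar f=\pm\operatorname{sgn}$ attains both endpoints. Since $|B|/s=\sqrt d\,\Psi_L$, all three claims follow. ∎

**Proof for Theorem 4.1.** The lower bound is Theorem 3.3(b) at a scope that maximizes $\Psi_j$.

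For the upper bound, sum Lemma B.5(b) over the scopes. This extends Lemma B.6 to mixtures, with $L^3$ in place of $L^2$. Given the root label, the root feature and the orthogonal coordinates are independent of the projections at positive levels, and their law does not depend on the root subgroup. So it suffices to bound the $L^1$ distance between the laws of $(U_j^u)_{j\in\mathcal I}$ and $(U_j^{u'})_{j\in\mathcal I}$ by

$$
C\sqrt d\,|u-u'|\max_{j\in\mathcal I}\Psi_j .
$$

By subdividing the segment between $u$ and $u'$, we may assume that $|u-u'|\le d^{-1/2}$.

Let $G_j$ be the corresponding distance for the scopes in $\mathcal I$ that are at least $j$, with $G_{L+1}=0$. Let $\Psi_j^\infty$ be the value of $\Psi_j$ at $\rho=\infty$. Put $\alpha_j=\frac\rho2\kappa^{(j-1)/2}$ and $B_j=d(d\lambda)^{j-1}$. Then

$$
\Psi_j^{-2}=\alpha_j^{-2}+(\Psi_j^\infty)^{-2},\qquad |B_j|/\varsigma_j=\sqrt d\,\alpha_j . \tag{15}
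$$

Each vertex draws its subgroup independently of its label and of the levels above it. Hence $(T_j^u)_{j\ge1}$ is a Markov chain whose transitions do not depend on $u$. For $j\in\mathcal I$, the signed measure that defines $G_j$ is therefore

$$
\sum_t\big(\Pr(T_j^u=t)-\Pr(T_j^{u'}=t)\big)\,N(t,\varsigma_j^2)\otimes\mathcal M_t,
$$

where $\mathcal M_t$ is the conditional law of the deeper scopes. Lemma B.4(a) gives

$$
G_j\le C\sqrt d\,\Psi_j^\infty|u-u'| .
$$

Next, replace $N(t,\varsigma_j^2)$ in the sum by $N(uB_j,\varsigma_j^2)$. The resulting measure has norm $G_{j+1}$, and the two normal laws are at $L^1$ distance at most $|t-uB_j|/\varsigma_j$. Lemma B.4(b) gives

$$
G_j\le G_{j+1}+C\sqrt d\,\alpha_j|u-u'| .
$$

Combining these bounds, for every $\ell\in\mathcal I\cup\{\infty\}$ we have

$$
G_1\le C\sqrt d\,|u-u'|\Big(\Psi_\ell^\infty+\sum_{j\in\mathcal I,\ j<\ell}\alpha_j\Big),
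$$

where the first term is omitted if $\ell=\infty$.

If $\rho\ge\eta$, take $\ell=\min\mathcal I$ and use $\Psi_\ell^\infty\le\sqrt{1+4/\rho^2}\,\Psi_\ell$.

If $|\kappa-1|\ge\eta$, let $\ell$ be the first $j\in\mathcal I$ with $\Psi_j^\infty\le\alpha_j$, or $\infty$ if there is none. By (15), each term in the parentheses is at most $\sqrt2\max_{j\in\mathcal I}\Psi_j$. The $\alpha_j$ are distinct terms of a geometric sequence whose ratio is bounded away from one. Their sum is therefore at most $C$ times the largest of them. ∎

**Proof for Proposition 4.2.** Take $d=600$ and $\rho=6$, with two subgroups given by

$$
\lambda_1=2/3,\qquad \lambda_2=-1/3,\qquad \Pr(1)=1/3+1/d .
$$

Then $\lambda=1/d$ and $\kappa=1/600$. At a fixed depth, neighborhoods converge to the tree by the construction in Lemma B.5(a).

Each node first estimates its label by $\operatorname{sgn}\langle x-\bar{\boldsymbol\mu},\mathbf e\rangle$, where $x$ is its feature. Given either label, this estimate is wrong with probability less than $0.01$. In each round, a node averages the estimates of its neighbors and rounds the average to the nearest point of $\{\pm\frac13,\pm\frac23\}$. Its new estimate is $+1$ if that point is $\frac23$ or $-\frac13$, and $-1$ otherwise.

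Suppose that the current estimates are wrong with probability at most $0.01$, given either label. Given the label $y$ and the subgroup $o$ of a vertex, its children's estimates are independent, with means within $0.02$ of $y\lambda_o$. By Hoeffding's inequality, their average is within $0.16<1/6$ of $y\lambda_o$, except with probability

$$
2e^{-600(0.14)^2/2}<0.01 .
$$

So the error bound persists through all rounds.

In round $L$, output the sign of the average instead. With probability at least $0.99$, this output equals $y$ in subgroup 1 and $-y$ in subgroup 2. The gap is therefore at least $0.98$. ∎
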